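\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fNN}{f_{\mathsf{NN}}}
\newcommand{\eps}{\epsilon}

\title{On the cost of symmetry in deep learning:\\ a proof without the junk flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe and Boix-Adser\`a showed that a network trained by $G$-equivariant noisy gradient descent (GD) is unlikely to learn a target of small $G$-alignment. Their proof builds a second training run on ``junk'' labels and compares the two runs in KL divergence and total variation. We prove their theorem, with the same hypotheses and constants, by a short induction on the number of steps that needs no second run. The base case is Markov's inequality and the inductive step is Jensen's inequality. The same induction gives a bound on the success probability that is linear in the alignment, where the original bound has its square root.
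\end{abstract}

\section{Introduction}

A neural network that is designed for the purpose can emulate any efficient learning algorithm \cite{AS20}. Networks in common use are more constrained, because their training has symmetries. For instance, a fully-connected network with i.i.d.\ initial weights has no preferred ordering of its input coordinates. Such symmetries are described as follows.

\begin{definition}[$G$-equivariant algorithm]\label{def:equi}
Let a group $G$ act on $\cX$. For a distribution $\cD$ of pairs $(x,y)\in\cX\times\R$, write $g(\cD)$ for the law of $(g(x),y)$. A randomized algorithm $\cA$ that maps $\cD$ to a predictor $\cA(\cD):\cX\to\R$ is $G$-equivariant if $\cA(\cD)$ and $\cA(g(\cD))\circ g$ have the same law for all $\cD$ and all $g\in G$.
\end{definition}

The master theorem of Abbe and Boix-Adser\`a \cite[Theorem~3.1]{AB22} turns equivariance into a lower bound for noisy GD. An equivariant algorithm that learns $f$ must also learn $f\circ g$ for a random $g$. If these functions point in many directions, then the gradient at any \emph{fixed} weight vector says little about $g$. The obstacle is that the weights are not fixed: after one step they depend on $g$. The proof in \cite{AB22} gets around this by constructing an entire second trajectory that is independent of $g$. We ask:

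\begin{center}
\emph{Can the lower bound be obtained from a single step of GD at a fixed weight vector?}
\end{center}

\paragraph{Summary of this work} We show that it can. We prove the master theorem at full strength, including its extension to random targets \cite[Theorem~A.2]{AB22}, by tracking one number from each step to the next. The proof is self-contained. The separate cryptographic hardness result of \cite{AB22} for stochastic gradient descent is not treated here.

\subsection{Related work}\label{sec:related}

The comparison with a run on uninformative labels is the \emph{junk flow} method of Abbe and Sandon \cite{AS20}. In \cite{AB22}, the KL divergence between the laws of the two trajectories is expanded by the chain rule. Pinsker's inequality and data processing turn this into a total variation bound on the final weights, the two runs are coupled, and a further lemma shows that the junk run fails. Pozdnyakov \cite[Theorem~3.6]{Poz26} recently gave a version of the theorem whose proof, by his description, follows \cite{AB22} with a few simplifications. Comparison with an auxiliary run also underlies the lower bounds of \cite{ACHK24,SS25,CMM26}. We know of no earlier proof of the master theorem that avoids it.

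Several ingredients of our proof come from this literature. The passage from a target to its orbit is due to Ng \cite{Ng04}. Our two second-moment estimates at a fixed weight vector are those of \cite{AB22}, and hardness arguments based on the variance of the gradient over targets appear earlier in \cite{SSS17}.

Our two auxiliary lemmas are classical, and we reprove each in a few lines. Lemma~\ref{lem:shift} is the Gaussian case of the log-Harnack inequality (see \cite{RW10}), and Lemma~\ref{lem:linear} is Hoeffding's lemma for a Bernoulli variable \cite{Hoe63}. They are dual, respectively, to the formula for the KL divergence between Gaussians and to Pinsker's inequality (see \cite{AC23} and \cite[Chapter~4]{BLM13}), which explains why our constants match those of \cite{AB22}. Taking logarithms in a backward recursion is also a familiar device in stochastic control \cite{DE97}. Our contribution is an induction hypothesis, uniform over starting points, under which these one-step facts suffice. It removes the junk trajectory, the laws on path space, the chain rule, the data processing step and the coupling.

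\subsection{Contribution: The GD lower bound by induction}\label{sec:contrib}

Let $\fNN(\cdot;\theta):\cX\to\R$ be a network with weights $\theta\in\R^p$, and let $\mu_{\cX}$ be the input distribution. Write $\phi_\theta(x)\in\R^p$ for the projection of $\nabla_\theta\fNN(x;\theta)$ onto the Euclidean ball of radius $R$ about the origin. Noisy GD on a target $f\in L^2(\mu_{\cX})$ draws $\theta^0$ from an initialization $\mu_\theta$ that does not depend on $f$, and iterates
\begin{equation}\label{GD}\tag{GD}
\theta^{t+1}=T_f(\theta^t)+\xi^t,\qquad
T_f(\theta)=\theta+\eta\,\E_{x\sim\mu_{\cX}}\big[(f(x)-\fNN(x;\theta))\,\phi_\theta(x)\big],
\end{equation}
with independent noise vectors $\xi^t\sim\mathcal N(0,\tau^2I)$. This is the algorithm of \cite{AB22}, run on the law $\cD_f$ of $(x,f(x))$. Their measure of hardness is the following.

\begin{definition}[$G$-alignment \cite{AB22}]\label{def:align}
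Let $G$ be a compact group whose action preserves $\mu_{\cX}$. The $G$-alignment of a fixed or random function $f\in L^2(\mu_{\cX})$ is
\[
\cC(f;G)=\sup_{\|h\|=1}\E_{f,g}\big[\langle f\circ g,h\rangle^2\big].
\]
Here $g$ is Haar-distributed and independent of $f$, and the norm and inner product are those of $L^2(\mu_{\cX})$.
\end{definition}

\begin{theorem}[GD lower bound, informal statement of Theorem~\ref{thm:main}]
If the target has $G$-alignment $\cC$, then $k$ steps of $G$-equivariant GD beat the squared loss of the zero predictor by $\eps$ with probability $O(k\eta^2R^2\cC/\tau^2+\cC/\eps)$.
\end{theorem}

\paragraph{Proof ideas} Let $u_t(\theta,f)$ be the probability that $t$ steps of GD, started at $\theta$, succeed on the target $f$. We show by induction that \emph{every} starting point is bad for most targets in the orbit. That is, we bound
\[
\Phi_t=\sup_\theta\E_f\big[\psi(u_t(\theta,f))\big]
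\]
for a suitable increasing function $\psi$. To pass from $t$ to $t+1$, we remove the \emph{first} step. That step is taken at the fixed vector $\theta$, so its mean barely depends on $f$, and at a small cost we may replace the mean by one that does not depend on $f$ at all. Wherever the step then lands, the supremum in $\Phi_t$ covers it. With $\psi(u)=u$ the cost would be linear in the displacement of the mean. A logarithmic $\psi$ makes it quadratic, which is what the theorem requires.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu_{\cX})$, and $|v|$ and $v\cdot v'$ for those of $\R^p$. The loss is $\ell_f(\theta)=\|f-\fNN(\cdot;\theta)\|^2\in[0,\infty]$. Throughout, $\xi\sim\mathcal N(0,\tau^2I)$ is independent of everything else. As is implicit in \cite{AB22}, the group action, the network and its gradient are jointly measurable, and the expectation in \eqref{GD} exists. We call GD $G$-equivariant if the algorithm $\cA$ that returns $\fNN(\cdot;\theta^k)$ satisfies Definition~\ref{def:equi}.

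\subsection{Equivariance makes the targets in an orbit equally hard}

Given a baseline $\alpha\in L^2(\mu_{\cX})$ and $\eps>0$, say that $\theta$ is \emph{good for $f$} if
\begin{equation}\label{eq:good}
\ell_f(\theta)\le\|f-\alpha\|^2-\eps .
\end{equation}
GD \emph{succeeds on $f$} if training on $f$ ends at weights that are good for $f$.

\begin{proposition}[\cite{Ng04,AB22}]\label{prop:orbit}
If GD is $G$-equivariant and $\mu_{\cX}$ and $\alpha$ are $G$-invariant, then GD succeeds on $f$ and on $f\circ g$ with the same probability, for every $f\in L^2(\mu_{\cX})$ and $g\in G$.
\end{proposition}
\begin{proof}
Invariance of $\mu_{\cX}$ gives $g(\cD_{f\circ g})=\cD_f$. Hence $\cA(\cD_{f\circ g})$ has the law of $\cA(\cD_f)\circ g$. Composing both the target and the predictor with $g$ changes neither side of \eqref{eq:good}, because this operation preserves norms and fixes $\alpha$.
\end{proof}

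\section{Lower bound for learning with GD}\label{sec:main}

\begin{theorem}[GD lower bound]\label{thm:main}
Let $G$ be a compact group acting on $\cX$, and suppose that GD is $G$-equivariant. Let $\mu_{\cX}$ be $G$-invariant, and let $\alpha\in L^2(\mu_{\cX})$ satisfy $\alpha\circ g=\alpha$ for all $g\in G$. Draw a target $f_*$ from any distribution on $L^2(\mu_{\cX})$, and put $\cC=\cC(f_*-\alpha;G)$. Let $\theta^k$ be the result of $k$ steps of \eqref{GD} on $f_*$ with parameters $\eta,R,\tau>0$. Then for every $\eps>0$,
\[
\PP\big[\ell_{f_*}(\theta^k)\le\|f_*-\alpha\|^2-\eps\big]\;\le\;
\min\left\{\frac{\eta R\sqrt{k\cC}}{2\tau}+\frac{\cC}{\eps},\ \ \frac{\eta^2R^2k\,\cC}{\tau^2}+\frac{2\cC}{\eps}\right\}.
\]
\end{theorem}

The first bound is \cite[Theorem~3.1]{AB22} when $f_*$ is deterministic, and \cite[Theorem~A.2]{AB22} in general. The second bound costs one more line of proof.

\subsection{Proof of Theorem~\ref{thm:main}}

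For a parameter $\lambda>0$, define
\[
\psi(u)=-\log\big(1-u+ue^{-\lambda}\big),\qquad u\in[0,1].
\]
This function increases from $\psi(0)=0$ to $\psi(1)=\lambda$. We use two facts about it, both proved in Section~\ref{sec:aux}.

\begin{lemma}[Jensen's inequality with a shift]\label{lem:shift}
For measurable $u:\R^p\to[0,1]$ and $a,b\in\R^p$,
\[
\psi\big(\E_\xi[u(a+\xi)]\big)\le\E_\xi\big[\psi(u(b+\xi))\big]+\frac{|a-b|^2}{2\tau^2}.
\]
\end{lemma}

\begin{lemma}[$\psi$ is nearly linear]\label{lem:linear}
For $u\in[0,1]$, we have $\psi(u)\ge\lambda u-\lambda^2/8$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\cC<\infty$. By Proposition~\ref{prop:orbit}, the success probability $\rho$ is unchanged if we replace $f_*$ by $f=f_*\circ g$, for an independent Haar-distributed $g$. Since $f-\alpha=(f_*-\alpha)\circ g$,
\begin{equation}\label{eq:align}
\E_f\big[\langle f-\alpha,h\rangle^2\big]\le\cC\|h\|^2\qquad\text{for every fixed }h\in L^2(\mu_{\cX}).
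\end{equation}
Let $u_t(\theta,f)$ be the probability that $t$ steps of \eqref{GD} on $f$, started at $\theta$, end at weights that are good for $f$. Set
\[
\Phi_t=\sup_{\theta\in\R^p}\E_f\big[\psi(u_t(\theta,f))\big].
\]

\emph{Base case.} Fix $\theta$ and put $h=\fNN(\cdot;\theta)-\alpha$. If $h\notin L^2(\mu_{\cX})$, then $\theta$ is good for no target. Otherwise \eqref{eq:good} reads $2\langle f-\alpha,h\rangle\ge\|h\|^2+\eps$. By Markov's inequality and \eqref{eq:align}, this has probability at most $4\cC\|h\|^2/(\|h\|^2+\eps)^2\le\cC/\eps$. Hence $\Phi_0\le\lambda\cC/\eps$.

\emph{Inductive step.} Fix $\theta$. The $i$th coordinate of $T_f(\theta)-T_\alpha(\theta)$ is $\eta\langle f-\alpha,\phi_{\theta,i}\rangle$, and clipping gives $\sum_i\|\phi_{\theta,i}\|^2\le R^2$. So \eqref{eq:align} yields
\begin{equation}\label{eq:drift}
\E_f\big[|T_f(\theta)-T_\alpha(\theta)|^2\big]\le\eta^2R^2\cC .
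\end{equation}
By (a) conditioning on the first step, (b) Lemma~\ref{lem:shift} for each $f$, together with \eqref{eq:drift}, and (c) the definition of $\Phi_t$, applied at the point $T_\alpha(\theta)+\xi$, which does not depend on $f$,
\begin{align*}
\E_f\big[\psi(u_{t+1}(\theta,f))\big]
&\stackrel{(a)}{=}\E_f\Big[\psi\big(\E_\xi[u_t(T_f(\theta)+\xi,f)]\big)\Big]\\
&\stackrel{(b)}{\le}\E_\xi\E_f\big[\psi(u_t(T_\alpha(\theta)+\xi,f))\big]+\frac{\eta^2R^2\cC}{2\tau^2}
\;\stackrel{(c)}{\le}\;\Phi_t+\frac{\eta^2R^2\cC}{2\tau^2}.
\end{align*}
Taking the supremum over $\theta$ and iterating gives $\Phi_k\le\lambda\cC/\eps+s^2/2$, where $s=\eta R\sqrt{k\cC}/\tau$.

\emph{Conclusion.} We have $\rho=\E_{\theta^0}\E_f[u_k(\theta^0,f)]$, so Lemma~\ref{lem:linear} gives $\lambda\rho-\lambda^2/8\le\Phi_k$. Therefore
\[
\rho\le\frac{\cC}{\eps}+\inf_{\lambda>0}\Big(\frac{\lambda}{8}+\frac{s^2}{2\lambda}\Big)=\frac{\cC}{\eps}+\frac s2,
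\]
which is the first bound. For the second, take $\lambda=1$. Then $\psi(u)\ge(1-e^{-1})u\ge u/2$, so $\rho\le2\Phi_k\le2\cC/\eps+s^2$.
\end{proof}

\subsubsection{Proofs of auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Put $v=a-b$ and $w=1-u+ue^{-\lambda}$, a function with values in $[e^{-\lambda},1]$. By (a) translating the Gaussian density by $v$, and (b) Jensen's inequality and $\E[\xi]=0$,
\[
-\log\E[w(a+\xi)]
\stackrel{(a)}{=}-\log\E\Big[w(b+\xi)\exp\Big(\frac{v\cdot\xi}{\tau^2}-\frac{|v|^2}{2\tau^2}\Big)\Big]
\stackrel{(b)}{\le}\E[-\log w(b+\xi)]+\frac{|v|^2}{2\tau^2}.
\]
The left side is $\psi(\E[u(a+\xi)])$ because $w$ is affine in $u$, and on the right $-\log w=\psi(u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Fix $u$ and view $\psi(u)$ as a function $F(\lambda)$. Then $F'(\lambda)=ue^{-\lambda}/(1-u+ue^{-\lambda})$, so $F(0)=0$, $F'(0)=u$ and $F''=-F'(1-F')\ge-1/4$. Integrate twice.
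\end{proof}

\subsection{Application: A sharper bound for functions without the staircase property}\label{sec:msp}

A function $h_*:\{\pm1\}^P\to\R$ has the \emph{merged-staircase property with leap $l$} ($l$-MSP) if the sets in its Fourier support can be listed so that each has at most $l$ elements outside the union of its predecessors \cite[Definition~3.8]{AB22}. The linear bound in Theorem~\ref{thm:main} has the following consequence, proved in Appendix~\ref{app:msp}.

\begin{corollary}\label{cor:msp}
Suppose that $h_*$ is not $l$-MSP. Let $f_*(x)=h_*(x_1,\dots,x_P)$, with $x$ uniform on $\{\pm1\}^d$ and $d\ge2P$. There are $K,\eps_0>0$, depending only on $h_*$ and $l$, such that permutation-equivariant GD satisfies
\[
\PP\big[\ell_{f_*}(\theta^k)\le\eps_0\big]\le\frac{K}{d^{\,l+1}}\Big(1+\frac{\eta^2R^2k}{\tau^2}\Big).
\]
\end{corollary}

For fixed $k,\eta,R,\tau$ this is $O(d^{-(l+1)})$, while \cite[Theorem~3.9]{AB22} gives $O(d^{-(l+1)/2})$. At constant success probability, the two results give lower bounds on $k$ of the same order.

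\section{Discussion}

The induction takes only two inputs from the learning problem: a fixed weight vector is good for few targets, and the update at a fixed weight vector varies little with the target, as in \eqref{eq:drift}. It therefore applies to any loss and any clipping rule for which these two estimates are available. The injected noise remains essential, and enters through Lemma~\ref{lem:shift}. As with \cite{AB22}, the bound says nothing about noiseless GD.

\begin{thebibliography}{ACHK24}

\bibitem[AB22]{AB22} E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. \emph{NeurIPS}, 2022. arXiv:2208.03113.

\bibitem[AC23]{AC23} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

\bibitem[ACHK24]{ACHK24} E.~Abbe, E.~Cornacchia, J.~H\k{a}z{\l}a and D.~Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. arXiv:2412.04910, 2024.

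\bibitem[AS20]{AS20} E.~Abbe and C.~Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[CMM26]{CMM26} E.~Cornacchia, D.~Mikulincer and E.~Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237, 2026.

\bibitem[DE97]{DE97} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Ng04]{Ng04} A.~Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.

\bibitem[Poz26]{Poz26} A.~Pozdnyakov. On (not) learning the M\"obius function. arXiv:2604.23427, 2026.

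\bibitem[RW10]{RW10} M.~R\"ockner and F.-Y. Wang. Log-Harnack inequality for stochastic differential equations in Hilbert spaces and its consequences. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, 13(1):27--37, 2010.

\bibitem[SS25]{SS25} I.~Shoshani and O.~Shamir. Hardness of learning fixed parities with neural networks. arXiv:2501.00817, 2025.

\bibitem[SSS17]{SSS17} S.~Shalev-Shwartz, O.~Shamir and S.~Shammah. Failures of gradient-based deep learning. \emph{ICML}, 2017.

\end{thebibliography}

\appendix

\section{Functions without the staircase property, proof of Corollary~\ref{cor:msp}}\label{app:msp}

The choice of group and baseline follows \cite[Appendix~C]{AB22}. Write $\chi_S(x)=\prod_{i\in S}x_i$ and $f_*=\sum_{S\subseteq[P]}\hat h_*(S)\chi_S$.

\begin{proof}[Proof of Corollary~\ref{cor:msp}]
Start from $U=\emptyset$. While some set $S$ in the Fourier support has $1\le|S\setminus U|\le l$, replace $U$ by $U\cup S$. When this stops, let $\mathcal S$ be the family of support sets not contained in $U$. Every $S\in\mathcal S$ has $l+1\le|S\setminus U|\le P$, and $\mathcal S$ is nonempty because $h_*$ is not $l$-MSP.

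Let $G$ consist of the permutations of $[d]$ that fix $U$ pointwise. The baseline $\alpha=\sum_{S\subseteq U}\hat h_*(S)\chi_S$ is $G$-invariant, and $c=\|f_*-\alpha\|^2=\sum_{S\in\mathcal S}\hat h_*(S)^2$ is positive. For $S\in\mathcal S$ and $j=|S\setminus U|$, the function $\chi_S\circ g$ is uniform over an orthonormal family of size
\[
\binom{d-|U|}{j}\ge\Big(\frac{d-|U|}{j}\Big)^{j}\ge\Big(\frac d{2P}\Big)^{l+1}.
\]
So for $\|h\|=1$, by (a) Cauchy--Schwarz and (b) Bessel's inequality,
\[
\E_g\big[\langle(f_*-\alpha)\circ g,h\rangle^2\big]
\stackrel{(a)}{\le}c\sum_{S\in\mathcal S}\E_g\big[\langle\chi_S\circ g,h\rangle^2\big]
\stackrel{(b)}{\le}c\,2^P\Big(\frac{2P}{d}\Big)^{l+1}.
\]
The right side therefore bounds $\cC(f_*-\alpha;G)$. Apply the second bound of Theorem~\ref{thm:main} with $\eps=\eps_0=c/2$.
\end{proof}

\end{document}
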